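\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Identifiability and Sharp Risk of\\ Sparse Bilinear Logistic Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse bilinear logistic regression fits a weight matrix $UV^\top$ with an elastic net penalty on each factor. We determine what its global minimizers recover when the true $d\times d$ weight is a sum of $r$ overlapping, non-orthogonal, random $k$-sparse components. The penalty removes the ambiguity of the factorization: for $r$ and $k$ up to $d/\mathrm{polylog}\,d$, the true factors are its only minimizer, up to signs and order, among factorizations of every width. The estimator is nevertheless not minimax. With $n$ samples its squared error is, up to logarithms,
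\[
\frac{rk}{n}+\Big(\frac{r^2k\min\{n,d\}}{n^2}\Big)^{2/3},
\]
and for $rk\le d$ and unrestricted width we show that no tuning does better. Bounding the column norms removes the second term and gives the minimax rate $rk/n$ up to one logarithm.
\end{abstract}

\section{Introduction}

Many classification problems have matrix covariates, such as channel-by-time recordings of the brain. Bilinear logistic regression \cite{dyrholm} writes the weight as $UV^\top$, so that each pair of columns describes one spatial and temporal source. Shi, Xu and Baraniuk \cite{sxb} placed an elastic net penalty \cite{zh} on both factors and proved that a proximal block method converges to a stationary point.

Their reasons for the penalty were statistical. They asserted that it overcomes the ambiguity $(U,V)\mapsto(UG,VG^{-\top})$, which otherwise leaves the individual sources undefined. They expected the logarithmic sample complexity of sparse logistic regression \cite{ng} to carry over. They proved neither statement, and they left a minimax analysis as an open problem.

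The main obstacle is that the elastic net is not homogeneous. The penalty it induces on $UV^\top$ is strictly concave along rays, so the theory of convex regularizers does not apply. This same feature turns out to determine the risk.

This paper makes three contributions. First, we prove a global growth inequality for the penalty (Theorem~\ref{thm:growth}). It shows that the true factors are identified exactly, without knowledge of their number, even when that number is nearly the dimension. Second, we find the risk of the estimator of \cite{sxb}, with upper and lower bounds that match up to logarithms (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Its sample complexity is $\min\{r^2k,\,r\sqrt{kd}\}$ up to logarithms, and for $n\le d$ its squared error decays like $n^{-2/3}$. Third, we show that the minimax rate is $rk/n$ up to one logarithm, and that the same estimator attains it once its columns are bounded in norm (Theorems~\ref{thm:upper} and~\ref{thm:minimax}).

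The upper bounds cover every point whose objective value is at most that of the truth. We do not claim that such a point can be found in polynomial time.

\section{Sparse bilinear logistic regression with planted factors}

\subsection{Problem Definition}

We observe $n$ independent pairs $(X_i,y_i)$. The matrix $X_i\in\R^{d\times d}$ has independent standard Gaussian entries, and $y_i\in\{-1,+1\}$ satisfies $\Pr(y_i=1\mid X_i)=(1+e^{-\ip{W^*}{X_i}})^{-1}$. We set the intercept to zero throughout. The estimator of \cite{sxb} minimizes
\begin{equation}\label{eq:main}
F(U,V)=\ell_n(UV^\top)+\mu_1\|U\|_1+\frac{\mu_2}{2}\|U\|_F^2+\nu_1\|V\|_1+\frac{\nu_2}{2}\|V\|_F^2
\end{equation}
over $U,V\in\R^{d\times R}$, where $\ell_n(W)=\frac1n\sum_i\log(1+e^{-y_i\ip{W}{X_i}})$. We call $R$ the width. With $\Delta=UV^\top-W^*$, we measure the error by
\[
\err=\|\Delta\|_F^2+\frac1n\sum_{i=1}^n\ip{\Delta}{X_i}^2 .
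\]
This is the mean squared error of the logits on fresh covariates plus that on the training covariates.

\subsection{Prior Art}

\subsubsection{Sparse and Low-Rank Estimation}

Combining the $\ell_1$ and nuclear norms of $W$ does no better, in order, than using one of them \cite{oymak}. Non-convex methods can exploit both structures when all components share their row and column supports \cite{lwb,ygk}. Those bounds charge each component for the union of the supports, which in our model amounts to $r\min\{rk,d\}$ parameters. Minimax bounds for other matrix logistic models appear in \cite{bb,taki}.

For components with separate supports, Richard, Obozinski and Vert \cite{rov} introduced an atomic norm related to those of \cite{bmp}. They proved slow rates, bounded the statistical dimension for one component, and conjectured linear growth in the number of components.

The closest work is by Maly \cite{maly}, following \cite{fmn}. He studies the penalty in \eqref{eq:main} with linear measurements. He bounds the error of $UV^\top$ at a global minimizer by the norm of the noise plus an additive injectivity constant. That bound does not vanish under label noise of constant size, and it does not concern the individual factors.

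\subsubsection{Identifiability}

In dictionary learning only one factor is sparse. Known results include local identifiability by $\ell_1$ minimization \cite{gs}, uniqueness and recovery algorithms \cite{sww}, and global identifiability by $\ell_1$ and volume optimization \cite{hh}. For two sparse factors, \cite{np} gives an algorithm for very sparse random matrices and \cite{zrg} studies support constraints. We know of no earlier global identifiability theorem, or sharp risk bound, for the penalty in \eqref{eq:main}.

\subsection{Our Model}

\begin{assumption}\label{as:model}
The weight is $W^*=r^{-1/2}\sum_{j=1}^r s_ja_jb_j^\top$ with fixed strengths $s_j\in[1,K]$. The entries of $A=(a_j)$ and $B=(b_j)$ in $\R^{d\times r}$ are independent of each other and of the covariates. Each is $N(0,1/k)$ with probability $k/d$ and zero otherwise. For a sufficiently large absolute constant $C_0$,
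\[
\varepsilon^2:=\max\{r/d,\ k/d,\ 1/k\}\le(\log d)^{-C_0}.
\]
\end{assumption}

The normalization gives $\|W^*\|_F\asymp1$. A typical row belongs to $rk/d$ supports, so the components may overlap heavily.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms. We put
\[
[x]=\|x\|_1/\sqrt k,\qquad \bar A=\sign(A)/\sqrt k .
\]
Positive constants $c,C$ may depend on $K$. The relation $X\lessapprox Y$ means $X\le C(\log d)^{C'}Y$, where $C'$ is absolute and independent of $C_0$. ``With high probability'' means with probability tending to one as $d\to\infty$.

\section{Identifiability Analysis}

We first prove a deterministic theorem for a class of regular factors. We then show that random factors are regular.

\subsection{Regular Factors}

\begin{definition}\label{def:reg}
A matrix $A\in\R^{d\times r}$ with column supports $S_j$ is \emph{$\delta$-regular} if the following hold.
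\begin{enumerate}
\item[(R1)] $|S_j|\le2k$ and $[a_j]\ge1/2$ for all $j$. Also $\|A^\top A-I\|\le\delta$ and $\|\bar A\|\le2$.
\item[(R2)] $[x]\ge\ip{\bar A\omega}{x}-\delta\|\omega\|\|x\|$ for all $x\in\R^d$ and all $\omega$ with $\|\omega\|_\infty\le1$, $\|\omega\|\le4$.
\item[(R3)] For each $G\in\{A,\bar A\}$ there is a matrix $Z$, vanishing on the support of $A$, such that $A^\top(G+Z)$ is diagonal, $\|Z\|\le\delta$ and $\|Z\|_\infty\le\delta/\sqrt k$.
\end{enumerate}
\end{definition}

For $\delta\le1$ we record two consequences:
\begin{equation}\label{eq:conseq}
\|A^\top\bar A-\diag([a_j])\|\le2\delta,\qquad
\|(\bar A\omega)_{S_j}\|\le2\delta\|\omega\|\quad\text{if }\omega_j=0 .
\end{equation}
The first follows from (R3). For the second, (R2) says that $\bar A\omega$ is within distance $\delta\|\omega\|$ of the cube $\{\|\cdot\|_\infty\le k^{-1/2}\}$. Apply this to $e_j+\omega$ and $e_j-\omega$ with $\|\omega\|=1$. At each $i\in S_j$, one of the two images leaves the cube by $|(\bar A\omega)_i|$. Hence $\|(\bar A\omega)_{S_j}\|^2\le4\delta^2$.

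For $\alpha>0$ define the cost of a column pair and the total penalty by
\[
h(x,y)=\tfrac12(\|x\|^2+\|y\|^2)+\alpha([x]+[y]),\qquad P(U,V)=\sum_{l=1}^R h(x_l,y_l),
\]
where $x_l,y_l$ are the columns of $U,V$. We take $\alpha$ to be a small constant depending on $K$. We let $A,B$ be $\delta$-regular with $\delta\le\alpha^2$, and we denote the column supports of $B$ by $S_j'$.

Put $W^\circ=\sum_js_ja_jb_j^\top$ with $s_j\in[1,K]$. Its \emph{balanced factors} $U^\circ,V^\circ$ have columns $u_j=t_j\sqrt{s_j}\,a_j$ and $v_j=\sqrt{s_j}\,b_j/t_j$. Here $t_j>0$ is the unique number with
\[
\|u_j\|^2+\alpha[u_j]=\|v_j\|^2+\alpha[v_j]=:m_j .
\]
For small $\alpha$ we have $t_j\in[1/2,2]$, so $\|u_j\|,\|v_j\|\le3\sqrt K$ and $m_j\asymp1$. Set $\theta_j=\frac12(\|u_j\|^2+\|v_j\|^2)$, $\beta_j=[u_j]+[v_j]$ and $L=9\sqrt K$. Then
\[
1\le\beta_j\le L,\qquad h_j:=h(u_j,v_j)=\theta_j+\alpha\beta_j,\qquad m_j=h_j-\alpha\beta_j/2 .
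\]

An \emph{anchor} is one of the vectors $0$ and $\pm(u_j,v_j)$ in $\R^{2d}$. For $z=(x,y)$ and an anchor $z^\circ$ with support $S$, let
\[
\rho(z,z^\circ)=\|z-z^\circ\|^2+[z_{S^c}].
\]
For $R\ge r$, let $D(U,V)$ be the minimum of $\sum_l\rho((x_l,y_l),z_l^\circ)$ over all choices of anchors that use each $j$ exactly once. Thus $D=0$ exactly when $(U,V)$ equals $(U^\circ,V^\circ)$ up to signs, order and zero columns.

\subsection{An Inequality for One Column}

Since $U^\circ$ is $A$ times a bounded diagonal matrix, (R3) gives a matrix $Z$ with the following properties. It vanishes on the support of $A$, it has $\|Z\|\le C\delta$ and $\|Z\|_\infty\le C\delta/\sqrt k$, and
\[
\Phi:=(U^\circ+\alpha\bar A+Z)\diag(m_j)^{-1}
\]
satisfies
\begin{equation}\label{eq:dual}
\Phi^\top U^\circ=I,\qquad\|\Phi\diag(m_j)-U^\circ\|\le C\alpha .
\end{equation}
Define $\Psi$ from $V^\circ$ in the same way. To a pair $(x,y)$ we attach
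\[
w=\tfrac12(\Phi^\top x+\Psi^\top y),\quad w'=\tfrac12(\Phi^\top x-\Psi^\top y),\quad
\xi=x-U^\circ w,\quad\eta=y-V^\circ w,
\]
and $\tau^2=\|\xi\|^2+\|\eta\|^2$. Then $\Phi^\top\xi=w'=-\Psi^\top\eta$, so $\|w'\|\le C\tau$. Define
\[
\Gamma(x,y)=h(x,y)-\sum_jh_j(w_j^2-w_j'^2)+4L\alpha(\|w\|^2-1)_+ .
\]
The middle term is linear in $xy^\top$ and serves as a dual certificate. No linear certificate can suffice, because an oversized column pays less than the truth per unit of $xy^\top$. The last term charges such columns, and we will bound its total by a rank argument.

\begin{lemma}\label{lem:col}
If $\alpha$ is small enough in terms of $K$, then for every $(x,y)$ we have $\Gamma\ge\tau^2/4$. Moreover $\Gamma\ge c_\alpha\,\rho((x,y),z^\circ)$ for some anchor $z^\circ$, where $c_\alpha>0$ depends only on $\alpha$ and $K$.
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $\alpha$. Let $g\in\R^r$. By \eqref{eq:dual} and $\Phi^\top\xi+\Psi^\top\eta=0$, we have $|\ip{U^\circ g}{\xi}+\ip{V^\circ g}{\eta}|\le C\alpha\|g\|\tau$. With (R1) and $\delta\le\alpha^2$, this gives
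\begin{equation}\label{eq:Q}
\tfrac12\big(\|U^\circ g+\xi\|^2+\|V^\circ g+\eta\|^2\big)\ge\sum_j\theta_jg_j^2+\tfrac38\tau^2-C\alpha^2\|g\|^2 .
\end{equation}
By \eqref{eq:conseq}, for every $\omega$,
\begin{equation}\label{eq:L}
\ip{\bar A\omega}{U^\circ g+\xi}+\ip{\bar B\omega}{V^\circ g+\eta}\ge\sum_j\beta_j\omega_jg_j-C\|\omega\|(\delta\|g\|+\tau).
\end{equation}
Put $\kappa=1/(16L)$. We distinguish three cases.

\medskip\noindent\textbf{Case 1: $w$ is within $\kappa$ of some $\pm e_j$.}
By symmetry take the plus sign. Let $g=w-e_j$, and let
\[
p=x-u_j=U^\circ g+\xi,\qquad q=y-v_j=V^\circ g+\eta,\qquad o=[p_{S_j^c}]+[q_{S_j'^c}].
\]
We have $[x]\ge[u_j]+\ip{\bar a_j}{p}+[p_{S_j^c}]$. The definition of $\Phi$ gives
\[
\ip{u_j+\alpha\bar a_j}{p}\ge m_j(g_j+w_j')-C\delta[p_{S_j^c}].
\]
The analogous bounds hold for $y$, with $-w_j'$ in place of $w_j'$. Therefore
\[
h(x,y)\ge h_j+2m_jg_j+\tfrac\alpha2o+\tfrac12(\|p\|^2+\|q\|^2).
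\]
Also $\sum_ih_iw_i^2=h_j+2h_jg_j+\sum_ih_ig_i^2$ and $(\|w\|^2-1)_+\ge2(g_j)_+$. The terms of first order in $g_j$ add up to at least $-\alpha\beta_jg_j+8L\alpha(g_j)_+\ge\alpha|g_j|$. Using \eqref{eq:Q}, we obtain
\begin{equation}\label{eq:case1}
\Gamma\ge\alpha|g_j|+\tfrac\alpha2o+\tfrac38\tau^2-2L\alpha\|g\|^2 .
\end{equation}
Let $\omega$ be $16Lg$ with its $j$th entry set to zero, so that $\|\omega\|\le1$. Apply (R2) to $p_{S_j^c}$ and $q_{S_j'^c}$. Then restore the entries on $S_j,S_j'$ by \eqref{eq:conseq}, and use \eqref{eq:L}. This yields
\[
o\ge16L(\|g\|^2-g_j^2)-C\|g\|(\delta\|g\|+\tau).
\]
Since $|g_j|\ge16Lg_j^2$, it follows that
\[
\alpha|g_j|+\tfrac\alpha4o\ge4L\alpha\|g\|^2-\tfrac18\tau^2-C\alpha^2\|g\|^2 .
\]
So \eqref{eq:case1} gives $\Gamma\ge\frac14\tau^2+\frac\alpha4o+\alpha\|g\|^2$. This proves both claims, with anchor $(u_j,v_j)$.

\medskip\noindent\textbf{Case 2: Case 1 fails and $\|w\|\le2$.}
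Use (R2), \eqref{eq:Q} and \eqref{eq:L} with $g=w$ and $\omega_j=\sign(w_j)\min\{1,2|w_j|\}$. Since $\|\omega\|\le2\|w\|\le4$, we get
\[
\Gamma\ge\tfrac14\tau^2+\alpha f(w)-C\alpha^2\|w\|^2,
\]
where
\[
f(w)=\sum_j\beta_j\min\{|w_j|-w_j^2,\ w_j^2\}+4L(\|w\|^2-1)_+ .
\]
Let $w^\circ$ be a point of $\{0,\pm1\}^r$ nearest to $w$. If $|w_j|\le1$, the $j$th summand is at least $(w_j-w_j^\circ)^2$. If $|w_j|>1$, it is at least $-L(w_j^2-1)$, while $(w_j-w_j^\circ)^2\le w_j^2-1$. As $\sum_j(w_j^2-1)_+\le(\|w\|^2-1)_+$, we conclude that
\[
f(w)\ge\|w-w^\circ\|^2+2(\|w\|^2-1)_+ .
\]
If $w^\circ=0$, then $f\ge\|w\|^2$. If $w^\circ=\pm e_j$, then $f\ge\kappa^2$. Otherwise $\|w^\circ\|\ge\sqrt2$, so $\|w-w^\circ\|\ge1/5$ or $\|w\|\ge6/5$, and $f\ge1/25$. In each event $f\ge\kappa^2\|w\|^2/4$. Hence $\Gamma\ge\frac14\tau^2+\frac18\alpha\kappa^2\|w\|^2$.

\medskip\noindent\textbf{Case 3: $\|w\|>2$.}
Drop $[x]+[y]$ and use \eqref{eq:Q} with $\|w\|^2-1\ge\frac34\|w\|^2$. This gives $\Gamma\ge\frac14\tau^2+\alpha\|w\|^2$.

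\medskip
In Cases 2 and 3 we therefore have $\Gamma\ge c\alpha(\|x\|^2+\|y\|^2)$. By definition we also have $\Gamma\ge\alpha([x]+[y])-C(\|x\|^2+\|y\|^2)$. Together these prove the second claim with anchor $0$.
\end{proof}

\subsection{Global Growth of the Penalty}

\begin{theorem}[Global Identifiability]\label{thm:growth}
For every $K$ there are $\alpha,c,C>0$ with the following property. If $A$ and $B$ are $\alpha^2$-regular, then for all $R\ge r$ and all $U,V\in\R^{d\times R}$,
\begin{equation}\label{eq:growth}
P(U,V)-P(U^\circ,V^\circ)\ge c\,D(U,V)-C\sqrt r\,\|UV^\top-W^\circ\|_F .
\end{equation}
In particular, up to signs, order and zero columns, $(U^\circ,V^\circ)$ is the only minimizer of $P$ among all factorizations of $W^\circ$.
\end{theorem}

\begin{proof}
We index the quantities attached to column $l$ by $l$. Put $E=\Phi^\top(UV^\top-W^\circ)\Psi\in\R^{r\times r}$, so that $\|E\|_*\le C\sqrt r\|UV^\top-W^\circ\|_F$. Taking the symmetric part of $\Phi^\top UV^\top\Psi=I+E$ gives
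\begin{equation}\label{eq:sym}
\sum_lw_lw_l^\top-\sum_lw_l'w_l'^\top=I+\tfrac12(E+E^\top).
\end{equation}
Hence the middle terms of the $\Gamma_l$ sum to $-\sum_jh_j(1+E_{jj})\le-P(U^\circ,V^\circ)+C\|E\|_*$.

The numbers $\|w_l\|^2$ form the diagonal of a Gram matrix, so they are majorized by its eigenvalues. Its nonzero eigenvalues are those of $\sum_lw_lw_l^\top$. By \eqref{eq:sym} and Lemma~\ref{lem:col},
\[
\sum_l(\|w_l\|^2-1)_+\le\tr\Big(\sum_lw_lw_l^\top-I\Big)_+\le\sum_l\|w_l'\|^2+\|E\|_*\le C\sum_l\Gamma_l+\|E\|_* .
\]
Here $C$ does not depend on $\alpha$. Fix $\alpha$ so small that Lemma~\ref{lem:col} holds and $4LC\alpha\le1/2$. Then
\begin{equation}\label{eq:sum}
\tfrac12\sum_l\Gamma_l\le P(U,V)-P(U^\circ,V^\circ)+C\|E\|_* .
\end{equation}

It remains to turn the anchors of Lemma~\ref{lem:col} into a matching. Let $\rho_l\le C\Gamma_l$ be their costs, and let $w_l^\circ\in\{0,\pm e_j\}$ be the corresponding coordinate vectors. Let $N_j$ count the columns anchored at $\pm(u_j,v_j)$. Put
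\[
\Theta_j=\sum_l\big\{(\Phi^\top x_l-w_l^\circ)_j^2+(\Psi^\top y_l-w_l^\circ)_j^2\big\},
\]
so that $\sum_j\Theta_j\le C\sum_l\rho_l$. Expanding $1+E_{jj}=\sum_l(\Phi^\top x_l)_j(\Psi^\top y_l)_j$ around the anchors gives
\[
|1+E_{jj}-N_j|\le N_j/4+C\Theta_j .
\]
For an integer $N\ge0$ other than $1$ we have $|N-1|-N/4\ge(N+1)/6$. Thus
\[
\sum_{j:N_j\ne1}(N_j+1)\le C\Big(\sum_l\rho_l+\|E\|_*\Big).
\]
Reset to zero all anchors at indices $j$ with $N_j\ge2$. Then assign each $j$ with $N_j\ne1$ to its own column among those anchored at zero, which is possible since $R\ge r$. Anchors have bounded norm and at most $4k$ nonzero entries. A column whose anchor changes therefore has new cost at most $C(\rho_l+1)$. Hence $D\le C(\sum_l\rho_l+\|E\|_*)$, and \eqref{eq:sum} proves \eqref{eq:growth}. Finally, $W^\circ$ has rank $r$, so every factorization of it has $R\ge r$.
\end{proof}

\subsection{Random Factors Are Regular}

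We use the matrix Rosenthal inequality, which follows from \cite[Theorem A.1]{cgt} by symmetrization and dilation. Let $Y_i$ be independent centered matrices with at most $d$ rows and columns, and let $p\ge2\log d$. Then
\begin{equation}\label{eq:ros}
\Big\|\,\big\|\textstyle\sum_iY_i\big\|\,\Big\|_{L^p}\le C\sqrt p\,\max\Big\{\big\|\sum_i\E Y_iY_i^\top\big\|,\big\|\sum_i\E Y_i^\top Y_i\big\|\Big\}^{1/2}+Cp\,\big\|\max_i\|Y_i\|\big\|_{L^p}.
\end{equation}
We always take $p=10\log d$ and apply Markov's inequality. The construction for (R3) adapts the golfing scheme of Gross \cite{gross}, with blocks of rows as the source of fresh randomness.

\begin{lemma}\label{lem:random}
Under Assumption~\ref{as:model}, for every fixed $\delta>0$, the matrices $A$ and $B$ are $\delta$-regular with high probability.
\end{lemma}

\begin{proof}
Scalar Bernstein bounds give $k/2\le|S_j|\le2k$, $[a_j]\ge1/2$, and $|S_j\cap S_l|\lessapprox\varepsilon^2k$ for $j\ne l$. They also show that the largest row norm of $A$ and $\bar A$ is $\lessapprox(r/d+1/k)^{1/2}$, both in $L^p$ and with high probability.

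Fix a set $J$ of rows and $G,G'\in\{A,\bar A\}$, and let $G_J$ be $G$ with the other rows set to zero. Then $G_J^\top G_J'$ is a sum over independent rows. Its mean is diagonal, and both variance terms in \eqref{eq:ros} are at most $r/d+3/k$. Hence
\begin{equation}\label{eq:gram}
\|G_J^\top G_J'-\E G_J^\top G_J'\|\lessapprox\varepsilon .
\end{equation}
For $G=G'$ the mean is $(|J|/d)I$. This proves (R1).

\medskip\noindent\textbf{Proof of (R2).}
By scaling we may assume $\|x\|=1$ and $1\le\|\omega\|\le4$. We may also assume $[x]\le8$, since $\|\bar A\omega\|\le8$. Put $s_*=\varepsilon^{1/8}$. Write $\omega=\omega'+\omega''$, where $\omega'$ keeps the entries larger than $s_*^2$ in absolute value.

The vector $\omega'$ has at most $N=16\varepsilon^{-1/2}$ nonzero entries. The number of rows lying in two of the corresponding supports is $\lessapprox N^2\varepsilon^2k$. On those rows the entries of $\bar A\omega'$ are at most $4\sqrt{N/k}$ in absolute value. On all other rows they are at most $k^{-1/2}$. Thus
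\[
\ip{\bar A\omega'}{x}-[x]\lessapprox N^{3/2}\varepsilon\lessapprox\varepsilon^{1/4}.
\]

Call a vector \emph{flat} if it has $m\le k$ nonzero entries, all equal to $\pm m^{-1/2}$. Decompose $x$ into the sign vectors of its level sets, and write each level set with more than $k$ elements as a multiple of the average of its $k$-subsets. This expresses $x$ as a nonnegative combination of flat vectors with total weight at most $\sqrt{1+\log d}+[x]$. It therefore suffices to bound $\ip{\bar A\omega''}{x}$ for flat $x$. With $\chi_j=\ip{\bar a_j}{x}$ and $\sum_j\chi_j^2\le4$,
\begin{equation}\label{eq:light}
\ip{\bar A\omega''}{x}\le4\Big(\sum_{|\chi_j|\le s_*}\chi_j^2\Big)^{1/2}+4s_* .
\end{equation}

There are at most $(2d)^m$ flat vectors with $m$ nonzero entries, and we take a union bound over them. For each one the $\chi_j$ are independent with variance $1/d$, and
\[
\Pr(|\chi_j|>s)\le2e^{-\psi(s)},\qquad\psi(s)=c\min\{s^2d,\ s\sqrt{km}\}.
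\]
Define $s_0$ by $\psi(s_0)=4\log d$, so that $s_0^2\lessapprox1/d+1/(km)$. By Bernstein's inequality, the terms with $|\chi_j|\le s_0$ contribute at most $2r/d+Cs_0^2m\log d\lessapprox\varepsilon^2$ to the sum in \eqref{eq:light}.

For $s\ge s_0$, the probability that $M$ of the $|\chi_j|$ exceed $s$ is at most $(2re^{-\psi(s)})^M\le e^{-M\psi(s)/2}$. So, uniformly in $x$, at most $Cm\log d/\psi(s)$ of them do. The terms with $|\chi_j|\in(s,2s]$ then contribute $\lessapprox m/d+s$. Summing over dyadic $s\in[s_0,s_*]$ shows that \eqref{eq:light} is $\lessapprox\sqrt{s_*}$. This proves (R2).

\medskip\noindent\textbf{Proof of (R3).}
Split the rows into two halves. By \eqref{eq:gram}, the off-diagonal part of $-A^\top G$ is a sum of two matrices. Each has zero diagonal, has norm $\lessapprox\varepsilon$, and depends on only one half. Let $E$ be one of them. It suffices to solve $A^\top Z=E$ with $Z$ vanishing on the support of $A$ and with $\|Z\|+\sqrt k\|Z\|_\infty\lessapprox\varepsilon$.

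Split the other half into $\lceil2\log_2d\rceil$ nearly equal blocks. For an unused block $J$ put $Y=(d/|J|)A_JE$, and let $Y'$ be the restriction of $Y$ to the support of $A$. Add $Y-Y'$ to $Z$, and replace $E$ by
\[
E^+=E-A^\top(Y-Y')=\Big(I-\frac d{|J|}A_J^\top A_J\Big)E+A^\top Y'.
\]
The matrix $E^+$ has zero diagonal and is independent of the unused blocks.

Given $E$, the rows of $Y'$ are independent and centered. Let $a$ be a row of $A_J$, with support indicators $\iota_l$, and let $y$ be a unit vector. Because $E$ has zero diagonal,
\[
\E\Big(\sum_l\iota_l(a^\top E)_ly_l\Big)^2=\frac1d\sum_j\E\Big(\sum_{l\ne j}\iota_lE_{jl}y_l\Big)^2\le\frac{2k}{d^2}\|E\|^2 .
\]
Each row of $Y'$ has norm at most $(d/|J|)\|a\|\|E\|$. So \eqref{eq:ros} gives $\|Y'\|\lessapprox\varepsilon\|E\|$. With \eqref{eq:gram} we get $\|E^+\|\le\|E\|/2$. Moreover $\|Y-Y'\|\lessapprox\|E\|$. Given the supports, the entries of $Y$ are Gaussian with variance $\lessapprox\|E\|^2/k$, so $\sqrt k\|Y\|_\infty\lessapprox\|E\|$. The corrections are therefore bounded by a geometric series.

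After the last block, $\|E\|\lessapprox\varepsilon d^{-2}$. Delete from $A$ the rows $S_j$ and the column $j$. By \eqref{eq:gram}, applied conditionally on $a_j$, the remaining matrix has all singular values at least $1/2$. Hence column $j$ of $E$ equals $A^\top z$ for some $z$ that vanishes on $S_j$ and has $\|z\|\le2\|E\|$. Adding these columns to $Z$ completes the construction.
\end{proof}

\section{Statistical Analysis}

From now on $\alpha$ is the constant of Theorem~\ref{thm:growth}, $\sigma=r^{-1/2}$ and $\Lambda=\log(nd)$. Thus $W^*=\sigma W^\circ$, and its balanced factors are $(U^*,V^*)=\sqrt\sigma\,(U^\circ,V^\circ)$.

\subsection{Upper Bounds}

\begin{theorem}[Risk and Factor Recovery]\label{thm:upper}
Let Assumption~\ref{as:model} hold, and consider either of two problems.
\begin{enumerate}
\item[(a)] Problem \eqref{eq:main} without constraints. Here put
\[
\zeta=\frac{rk\Lambda}{n}+\Big(\frac{r^2k\Lambda}{n}\min\Big\{1,\frac{d\Lambda}{n}\Big\}\Big)^{2/3}.
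\]
\item[(b)] Problem \eqref{eq:main} with every column of $U$ and $V$ of norm at most $3\sqrt{K\sigma}$. Here put $\zeta=rk\Lambda/n$.
\end{enumerate}
Set $\mu_2=\nu_2=\lambda:=C_1\sqrt{\zeta/r}$ and $\mu_1=\nu_1=\alpha\lambda\sqrt{\sigma/k}$, with $C_1$ a large constant. Suppose $\zeta\le c$. Then, with high probability, for every $R\ge r$, every feasible $(U,V)$ with $F(U,V)\le F(U^*,V^*)$ satisfies
\[
\err\le C\zeta,\qquad\frac1rD\big(U/\sqrt\sigma,\,V/\sqrt\sigma\big)\le C\sqrt\zeta .
\]
In particular this holds for every global minimizer.
\end{theorem}

\begin{proof}
Condition on regular $A$ and $B$, and divide $U$ and $V$ by $\sqrt\sigma$. The penalty becomes $\lambda\sigma P(U,V)$, and $\Delta=\sigma(UV^\top-W^\circ)$. Write $t=\|\Delta\|_F$ and $D=D(U,V)$. Constants below do not depend on $C_1$. By taking $\zeta$ small, we may assume that $\lambda\sqrt r$ is as small as we wish.

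With high probability the objective at the truth is at most $C$. Since $\ell_n\ge0$ and $D\le C(P+r)$, we have the a priori bounds
\begin{equation}\label{eq:apriori}
\lambda\sigma D\le C,\qquad t\le C/\lambda .
\end{equation}
In particular $D$ and $t$ are polynomially bounded in $nd$.

\medskip\noindent\textbf{Step 1: large columns.}
Reorder the columns and flip signs so that the optimal anchors are $(U^\circ,V^\circ)$, padded with zeros. Let $(p_l,q_l)$ be column $l$ minus its anchor. Put
\[
T=3\sqrt K\Big(\frac{\zeta n}{rk\Lambda}\Big)^{1/2},\qquad\text{so that}\qquad T\sqrt{k\Lambda/n}\le C\lambda/C_1 .
\]
Call $l$ \emph{large} if $\max\{\|p_l\|,\|q_l\|\}>2T$. The number $m$ of large columns is at most $D/T^2$. We claim that
\begin{equation}\label{eq:m}
md\Lambda/n\le\lambda\sigma D/C_1 .
\end{equation}
In case (b) we have $m=0$. In case (a), the choice of $\zeta$ gives $\lambda\sigma T^2\ge C_1\min\{1,d\Lambda/n\}$. If $d\Lambda\le n$, this proves \eqref{eq:m}. Otherwise \eqref{eq:apriori} gives $m\le C/C_1<1$, so again $m=0$.

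\medskip\noindent\textbf{Step 2: Gaussian width.}
Split $p_j$ and $q_j$ into their parts on and off the supports of the anchor. Then $\Delta=H+M$, where
\begin{align*}
H/\sigma&=\sum_{j\le r}\big(p_j^{\rm on}v_j^\top+u_jq_j^{{\rm on}\top}\big)+\sum_{l\text{ large}}p_lq_l^\top,\\
M/\sigma&=\sum_{j\le r}\big(p_j^{\rm off}v_j^\top+u_jq_j^{{\rm off}\top}\big)+\sum_{l\text{ not large}}p_lq_l^\top .
\end{align*}
Fix $m$, and fix polynomially bounded $\bar t,\bar D\ge1/n$. Let $\mathcal S$ consist of $0$ and all such $\Delta$ with $t\le\bar t$, $D\le\bar D$ and $m$ large columns. Let $G$ be a standard Gaussian $d\times d$ matrix. We claim that
\begin{equation}\label{eq:width}
\frac1{\sqrt n}\E\sup_{\Delta\in\mathcal S}\ip G\Delta\le C\Upsilon,\qquad
\Upsilon:=\bar t\sqrt{\frac{(rk+md)\Lambda}{n}}+\sigma T\bar D\sqrt{\frac{k\Lambda}{n}} .
\end{equation}

Let $\Xi$ be the largest of $\|GV^\circ\|_\infty$, $\|G^\top U^\circ\|_\infty$, and $\|G'\|/\sqrt s$ over all $s\le d$ and all $s\times s$ submatrices $G'$ of $G$. Gaussian concentration and a union bound give $\E\Xi\le C\sqrt\Lambda$. A unit vector of $\ell_1$ norm at most $\sqrt s$ lies in twice the convex hull of the $s$-sparse unit vectors \cite[Lemma 3.1]{pv}. Hence
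\[
p^\top Gq\le C\,\Xi\,(\|p\|_1\|q\|+\|p\|\|q\|_1)\quad\text{for all }p,q.
\]
Since $\|p_l\|_1\le\sqrt k\,([p_l^{\rm off}]+\sqrt2\|p_l\|)$, and likewise for $q_l$, we get $\ip GM\le C\,\Xi\sqrt k\,\sigma T\bar D$.

The matrix $H$ is the sum of an element of a fixed subspace of dimension at most $4rk$ and a matrix of rank at most $m$. Both summands have polynomially bounded norm. The possible $H$ therefore have a Frobenius $1/(nd)$-net of log-cardinality at most $C(rk+md)\Lambda$; see \cite[Lemma 3.1]{cp} for the low-rank part.

For a net point $H_0$, consider the supremum of $\ip G{H_0+M}$ over the possible $M$ with $\|H_0+M\|_F\le2\bar t$, if there are any. Its mean is at most $C\sigma T\bar D\sqrt{k\Lambda}$, and it is $2\bar t$-Lipschitz in $G$. Taking the maximum over the net adds at most $C\bar t\sqrt{(rk+md)\Lambda}$ to the mean. Passing to the net costs at most $\E\|G\|_F/(nd)\le\bar t$. This proves \eqref{eq:width}. Note that the argument allows $H$ and $M$ to cancel.

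\medskip\noindent\textbf{Step 3: the basic inequality.}
Let $\ell=\E\ell_n$. The logistic loss is $1$-Lipschitz. If $\epsilon_i$ are independent random signs, then $n^{-1/2}\sum_i\epsilon_iy_iX_i$ is standard Gaussian. Apply symmetrization and contraction \cite[Theorem 4.12]{lt} in $L^p$ with $p=10\Lambda$, followed by Gaussian concentration. With probability $1-O((nd)^{-10})$ this gives the first of the two bounds
\begin{equation}\label{eq:emp}
\sup_{\mathcal S}\big|(\ell_n-\ell)(W^*+\Delta)-(\ell_n-\ell)(W^*)\big|\le C\Upsilon,\qquad
\sup_{\mathcal S}\Big(\frac1n\sum_i\ip\Delta{X_i}^2\Big)^{1/2}\le\bar t+C\Upsilon .
\end{equation}
The second follows from Chevet's inequality and Gaussian concentration. We take a union bound over dyadic $\bar t,\bar D$ and over $m$, which is at most $n$ by \eqref{eq:apriori} and \eqref{eq:m}.

The Hessian of $\ell$ is bounded below by $cI$ on the ball $\|W-W^*\|_F\le1$, and $\nabla\ell(W^*)=0$. By convexity, $\ell(W^*+\Delta)-\ell(W^*)\ge c\min\{t^2,t\}$. Combine this with the hypothesis on $F$, Theorem~\ref{thm:growth}, \eqref{eq:m} and \eqref{eq:emp}. We obtain
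\[
c\min\{t^2,t\}+c\lambda\sigma D\le Ct\Big(\lambda\sqrt r+\sqrt{\lambda\sigma D/C_1}\Big)+\frac C{C_1}\lambda\sigma D+\frac Cn .
\]
For large $C_1$ the second term on the right is absorbed. The bracket is small by \eqref{eq:apriori}, which excludes $t\ge1$. Young's inequality then gives $t^2+\lambda\sigma D\le Cr\lambda^2$. It follows that $D/r\le C\lambda\sqrt r$ and $\Upsilon\le C\lambda\sqrt r$. The second bound in \eqref{eq:emp} gives $\err\le Cr\lambda^2$. Since $r\lambda^2=C_1^2\zeta$, the proof is complete.
\end{proof}

\begin{remark}
Since $\|U^\circ\|_F^2\asymp r$, the quantity $D/r$ controls the relative squared error of the factors themselves. It also controls the relative $\ell_1$ mass placed on wrong features or in surplus columns.
\end{remark}

\subsection{Lower Bounds}

The second term of the rate in case (a) cannot be removed by tuning. A weak penalty lets one row of the weight fit the noise. A penalty strong enough to prevent this shrinks the signal.

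\begin{theorem}[Sharpness for Every Tuning]\label{thm:lower}
Let Assumption~\ref{as:model} hold with $rk\le d$ and $rk\le n\le rd^2/k$. Put
\[
\zeta_0=\big(r^2k\min\{n,d\}/n^2\big)^{2/3}.
\]
With high probability, the following holds for all $\mu_1,\mu_2,\nu_1,\nu_2\ge0$ and all $R$ simultaneously. Let $(U,V)$ be a global minimizer of \eqref{eq:main}. If $n>d/2$, assume also that one of its column pairs is zero. Then $\err\gtrapprox\min\{1,\zeta_0\}$.
\end{theorem}

\begin{proof}
Put $t=\sqrt\err$ and $W=UV^\top$. We may assume $t^2\le c\min\{1,\zeta_0\}$ with $c$ small. Let $\Omega$ be the value of the penalty at $(U,V)$. Define the residuals
\[
\hat e_i=\mathbf 1\{y_i=1\}-(1+e^{-\ip W{X_i}})^{-1},
\]
and define $e_i^*$ in the same way from $W^*$. Then $\|\hat e-e^*\|\le t\sqrt n$. None of the events used below depends on the tuning.

\medskip\noindent\textbf{Step 1: a small error forces a small penalty.}
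The derivative of $s\mapsto F(sU,sV)$ vanishes at $s=1$. Hence
\begin{equation}\label{eq:bias}
\Omega\le\frac2n\sum_i\hat e_i\ip W{X_i}\le\frac2n\sum_ie_i^*\ip{W^*}{X_i}+Ct\lessapprox n^{-1/2}+t .
\end{equation}
The last step holds because the summands $e_i^*\ip{W^*}{X_i}$ are centered and sub-Gaussian.

\medskip\noindent\textbf{Step 2: a small penalty makes one row cheap.}
Let $A^+,B^+$ be the pseudoinverses. The matrix $(A^+U)(B^+V)^\top$ is within Frobenius distance $2t$ of $\sigma\diag(s_j)$. Put $j_0=\lceil r/4\rceil$. Since $r\sigma^2=1$ and $t$ is small, its singular value of index $2j_0-1$ is at least $\sigma/2$. Let $u$ and $v$ be the singular values of index $j_0$ of $A^+U$ and $B^+V$. The multiplicative Weyl inequality gives $uv\ge\sigma/2$.

Because $rk\le d$, the rows of $A$ have norm $\lessapprox k^{-1/2}$. So $j_0u\le\|A^+U\|_*\lessapprox\|U\|_1/\sqrt k$. This and $\|A^+\|\le2$ give
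\[
\|U\|_1\gtrapprox r\sqrt k\,u,\qquad\|U\|_F^2\ge cru^2,
\]
and likewise for $V$. Each of the four penalty terms is at most $\Omega$, so
\[
\mu_1\lessapprox\frac\Omega{r\sqrt k\,u},\quad\mu_2\lessapprox\frac\Omega{ru^2},\quad
\nu_1\lessapprox\frac\Omega{r\sqrt k\,v},\quad\nu_2\lessapprox\frac\Omega{rv^2}.
\]

Put $d'=\min\{2n,d\}$, $\gamma=d'/n$ and $z=d'\sqrt{r/(nk)}$. Consider a matrix whose only nonzero row is $w$, where $w$ has at most $d'$ nonzero entries and $\|w\|^2\le C\gamma$. For $a>0$, factor it as a coordinate vector of length $au$ times $w/(au)$. This column pair has penalty
\begin{equation}\label{eq:cost}
\lessapprox\frac\Omega r\Big(\frac a{\sqrt k}+a^2+\frac za+\frac{\gamma r}{a^2}\Big).
\end{equation}
The range of $n$ gives $z\ge1$. It also gives $rk^2\le nd'$, which is equivalent to $\gamma r\le z^{4/3}$. With $a=z^{1/3}$, the penalty \eqref{eq:cost} is therefore $\lessapprox\Omega z^{2/3}/r$.

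\medskip\noindent\textbf{Step 3: one row lowers the loss by $c\gamma$.}
Suppose first that $n\le d/2$, so $\gamma=2$. We have $\ell_n(W)\ge\ell_n(W^*)-t\ge c_0$ for a constant $c_0>0$. The first $2n$ entries of the first rows of the $X_i$ form an $n\times2n$ Gaussian matrix, whose least singular value is at least $c\sqrt n$. So some $w$ with $\|w\|\le C$ on those entries gives every sample the margin $\log(2/c_0)$. Its loss is at most $c_0/2$. We replace $(U,V)$ by this one column pair.

Suppose next that $n>d/2$. The components of the $X_i$ orthogonal to $W^*$ are independent of $e^*$, and $\|e^*\|^2\ge cn$. Hence $\|\frac1n\sum_ie_i^*X_i\|_F\ge cd/\sqrt n$. The full $n\times d^2$ design matrix has norm at most $C(\sqrt n+d)$, so
\[
\|\nabla\ell_n(W)\|_F\ge cd/\sqrt n-Ct(1+d/\sqrt n).
\]
The inequality $rk^2\le nd$ gives $\zeta_0\le rd/n\le d^2/n$, so the second term is at most half the first. Thus some row of the gradient has norm at least $c\sqrt\gamma$. Since $d<2n$, the gradient of $\ell_n$ with respect to any one row is $C$-Lipschitz in that row. A descent step of length $c'\sqrt\gamma$ in this row lowers the loss by $c''\gamma$. We place the step in the zero column pair.

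\medskip
In both cases, global optimality forces $\Omega z^{2/3}/r\gtrapprox\gamma$, that is, $\Omega\gtrapprox\sqrt{\zeta_0}$. Finally $\zeta_0\asymp z^{2/3}rk/n\ge k/n$ and $k\ge(\log d)^{C_0}$. The term $n^{-1/2}$ in \eqref{eq:bias} is therefore negligible, and $t\gtrapprox\sqrt{\zeta_0}$.
\end{proof}

\begin{remark}
The zero column is no restriction if the width is also optimized, since one can be appended. The theorem covers parameters chosen from the data, for instance by cross validation. For $n>rd^2/k$ we have $\zeta_0\le rk/n$, and the next theorem supplies the matching lower bound.
\end{remark}

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
Let Assumption~\ref{as:model} hold, with $d$ large and $n\ge rk$. Every estimator $\hat W$ satisfies $\|\hat W-W^*\|_F^2\ge c\,rk/n$ with probability at least $1/2$ over the factors and the data.
\end{theorem}

\begin{proof}
Reveal $B$ and the support of $A$. With high probability $B$ is regular and the support has $N\ge rk/2$ elements. Then $W^*$ is a linear image of a standard Gaussian vector $g\in\R^N$, and all singular values of this map are of order $(rk)^{-1/2}$. Write $g=\sqrt{1-s^2}\,g_0+sg_1$ with independent standard Gaussian $g_0,g_1$ and $s^2=c_1rk/n$. Reveal $g_0$ as well.

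The Kullback--Leibler divergence between the samples generated by $W$ and $W'$ is at most $n\|W-W'\|_F^2/8$. So the conditional mutual information $\mathcal I$ between $g_1$ and the data is at most $Cc_1N$. For small $c_2$, every ball of radius $c_2\sqrt N$ has Gaussian measure at most $e^{-N}$. By Fano's inequality, an estimate of $g_1$ is within that distance with probability at most $(\mathcal I+\log2)/N$. This is at most $1/4$ for small $c_1$. Apply this to the least squares estimate of $g_1$ computed from $\hat W$. With conditional probability at least $3/4$, we get $\|\hat W-W^*\|_F^2\ge cs^2N/(rk)\ge c\,rk/n$.
\end{proof}

\section{Discussion}

We have shown that the elastic net identifies sparse bilinear factors, found the risk of the resulting estimator, and given a modification that is minimax up to one logarithm.

\subsection{Why Both Terms Are Needed}

Take $r=1$ and $k\le n\le d/2$. If $\mu_2=\nu_2=0$, the second and fourth terms of \eqref{eq:cost} are absent. Optimizing $a$ in the same proof gives $\err\gtrapprox\min\{1,k/\sqrt n\}$. So the $\ell_1$ penalty alone needs about $k^2$ samples, which is the number of nonzero entries of $W^*$. If instead $\mu_1=\nu_1=0$, the first and third terms are absent, and $\err\gtrapprox1$ throughout this range. With both terms present, Theorem~\ref{thm:upper} shows that $O(k\log d)$ samples suffice.

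\subsection{Bounding the Columns}

The loss in case (a) comes from rescaling. Making one factor very long makes the $\ell_1$ penalty on its partner negligible, and the bound in case (b) forbids this. The constraint is convex and changes the algorithm of \cite{sxb} very little. Its Lagrange multiplier acts as an extra ridge term, so each proximal step consists of the same shrinkage followed by a projection of each column onto a ball.

\subsection{Limitations}

We have assumed Gaussian covariates and components of comparable strength, and our tuning uses $r$ and $k$. Theorem~\ref{thm:lower} requires $rk\le d$, and it bounds $\err$ and not its Frobenius part alone. We have not treated factorizations with more components than rows. It also remains open for which sample sizes an efficient method reaches the sublevel set of Theorem~\ref{thm:upper}.

\end{document}
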